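# The Computational Limit of Exact Matrix Reordering: Optimal Algorithms and Hardness from Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Ma showed that exhaustive search reorders a noisy, permuted monotone Toeplitz matrix exactly once the candidate matrices are separated by $\sigma\sqrt{n\log n}$ in Frobenius norm. Their polynomial-time guarantee needs $\sigma n^2$, and they conjectured that a gap is unavoidable. We show that the polynomial-time threshold is $\sigma n^{3/2}\sqrt{\log n}$. A tuning-free algorithm attains it, and no efficient algorithm does better unless learning with errors is easy. For every smooth signal in Gaussian noise we locate the computational threshold with its sharp constant. The gap depends on the set of admissible permutations. For sets described by circuits, the conjecture is equivalent to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. When all permutations are admissible and the noise is Gaussian, the optimal separation $\sigma\sqrt{\log n}$ is attained in polynomial time.

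## I. Introduction

We observe a symmetric $n\times n$ matrix
$$Y=\Theta^\pi+Z,\qquad \Theta^\pi_{uv}=\Theta_{\pi(u)\pi(v)},\tag{1}$$
where the permutation $\pi\in\mathcal S_n$ gives the unknown position of each item. The entries of $Z$ above the diagonal are independent and satisfy $\mathbb Ee^{tZ_{uv}}\le e^{t^2\sigma^2/2}$. By *Gaussian noise* we mean that they are $N(0,\sigma^2)$. All main diagonals are set to zero. Recovering $\pi$ is known as matrix reordering, or seriation. It is used to arrange single cells along a developmental path and contigs along a genome.

### A. Monotone Toeplitz Matrices and Exact Reordering

Put $N=\lceil n/2\rceil$. Let $\mathcal M_n$ be the class of matrices $\Theta_{ij}=\theta_{|i-j|}$ with $\theta_1\ge\dots\ge\theta_{n-1}\ge0$. The *ridged* class $\mathcal T_n$ consists of those that also satisfy $\theta_1-\theta_N\ge\theta_N-\theta_{n-1}$. An estimator $\hat\pi$ *succeeds* if $\Theta^{\hat\pi}=\Theta^\pi$.

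Cai and Ma [1] measure the difficulty of a parameter space $\mathcal T'\times\mathcal S'\subseteq\mathcal T_n\times\mathcal S_n$ by its separation
$$\rho^*(\mathcal T',\mathcal S')=\inf_{\Theta\in\mathcal T'}\min\big\{\|\Theta^{\pi_1}-\Theta^{\pi_2}\|_F:\ \pi_1,\pi_2\in\mathcal S',\ \Theta^{\pi_1}\ne\Theta^{\pi_2}\big\}.$$
The inner set is always assumed nonempty. They proved that constrained least squares succeeds when $\rho^*\gtrsim\sigma\sqrt{n\log n}$, and that this order is necessary. They also proved that their adaptive sorting algorithm succeeds when $\rho^*\gtrsim\sigma n^2$. They conjectured a gap between statistical and computational limits, and asked what polynomial time can achieve in the region
$$\sigma\sqrt{n\log n}\ \lesssim\ \rho^*\ \lesssim\ \sigma n^2 .$$
We answer this question.

### B. Main Results and Contributions

1. **(Optimal polynomial-time algorithm)** An $O(n^3)$ algorithm that knows none of $\mathcal T'$, $\mathcal S'$ and $\sigma$ succeeds whenever $\rho^*\gtrsim\sigma n^{3/2}\sqrt{\log n}$ (Theorem 1).

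2. **(Matching computational lower bound)** Under the learning with errors (LWE) assumption, every efficient algorithm fails on some parameter space with $\rho^*\ge0.1\,\sigma n^{3/2}\sqrt{\log n}$. This holds even if $\Theta$ is known, $\mathcal S'$ is easy to sample from and to recognize, and $\pi$ is uniform on $\mathcal S'$ (Theorem 3 and Corollary 1). The statistical and computational limits therefore differ by a factor of order $n$.

3. **(Sharp threshold for each smooth signal)** The computational limit is governed by the errors caused by exchanging two neighboring items. For smooth signals in Gaussian noise, our algorithm and our lower bound meet with the same constant (Theorem 2 and Corollary 2).

4. **(Dependence on the permutation set)** For sets described by circuits, the conjecture holds if and only if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 4). For elementary abelian groups the threshold exponent is $1$ (Theorem 5). For $\mathcal S'=\mathcal S_n$ and Gaussian noise, the gap is at most a constant factor (Theorem 2).

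| Admissible permutations | Time | Threshold for $\rho^*/\sigma$ |
|---|---|---|
| any set | unlimited | $\sqrt{n\log n}$, by [1] |
| any set | polynomial | $n^{3/2}\sqrt{\log n}$, under LWE |
| a group $\mathbb Z_q^d$, known signal | polynomial | $n^{1+o(1)}$, under LWE |
| all of $\mathcal S_n$, Gaussian noise | polynomial or unlimited | $\sqrt{\log n}$ |

### C. Related Works

The closest algorithmic work is that of Issartel, Giraud and Verzelen [2] on bi-Lipschitz Robinson matrices. It gives exact recovery for the linear profile at the right order of slope. It does not cover general monotone Toeplitz matrices, which may have flat stretches and jumps. We borrow two devices from it: separating left from right by deleting a neighborhood in a graph, and comparing two items through sums over their left and right sides. Refining a coarse order in stages appears in Janssen and Smith [3].

Berenfeld, Carpentier and Verzelen [4] and Even, Giraud and Verzelen [5] give low-degree evidence for a gap in *estimating* $\Theta^\pi$ in Frobenius norm. Their bounds concern a restricted class of algorithms and do not determine the threshold for exact reordering. Sharp thresholds for exact recovery are known for the cyclic tridiagonal model [6] and, without an efficient algorithm, for narrow cyclic bands [7]. The role of adjacent transpositions was identified in [7].

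Cryptographic assumptions have produced statistical–computational gaps in other problems [8], [9]. Our main reduction uses the lossy mode of LWE [10], [11], [12], with sorting in place of the rounding in [12]. Finding the nearest element of a permutation group is NP-hard for worst-case inputs [13], but that result involves neither random noise nor a separation condition.

### D. Organization

Section II presents the algorithms and Section III the matching lower bound. Section IV studies other descriptions of the permutation set, and Section V lists limitations. The main theorems are proved in Section VI and the lemmas in Section VII.

### E. Notation

We write $L=\log n$ and $M=\sigma\sqrt L$, and we take $n$ large throughout. The letters $c,C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function. Let $\delta_k=\theta_k-\theta_{k+1}$ for $1\le k\le n-2$, and let $\delta_k=0$ otherwise. Define
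$$\Gamma^2=\sum_{k<N}\delta_k^2,\qquad D_i=2\sum_{k\le i-1}\delta_k^2+2\sum_{k\le n-i-1}\delta_k^2,\qquad W=\sum_{i=1}^{n-1}e^{-D_i/(8\sigma^2)} .$$
Exchanging positions $i$ and $i+1$ moves the upper triangle of $\Theta$ by $\sqrt{D_i}$. Since $\max(i-1,n-i-1)\ge N-1$,
$$D_i\ge2\Gamma^2\ \text{ for all } i,\qquad\text{and also}\qquad D_{\lfloor n/2\rfloor}\le4\Gamma^2.\tag{2}$$

An ordering $p\in\mathcal S_n$ has *displacement at most $w$* if $\max_u|p(u)-\pi(u)|\le w$, possibly after reversing $\pi$. When analyzing the algorithms of Section II, we name each item by its true position in this orientation.

Finally, $\hat\theta_k$ is the entry of rank $\sum_{l\le k}(n-l)$, counted from the largest, above the diagonal of $Y$. Order statistics are 1-Lipschitz, so $|\hat\theta_k-\theta_k|\le\max|Z_{uv}|$.

## II. Efficient Matrix Reordering via Coarse-to-Fine Sorting

### A. Two Subroutines

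The first subroutine finds a scale $K$ and an ordering whose error is a small fraction of $K$. It uses only a controlled initial part of the decay of $\theta$, whatever the shape of that decay.

**Lemma 1 (Coarse sorting).** *There is a deterministic procedure $\mathrm{Coarse}(Y,\tau,J)$ that uses $O(n^3)$ operations and has the following property. Suppose that $J$ is an integer with $100\le J\le n$, that $\max|Z_{uv}|\le\tau$, and that $\theta_1-\theta_N>5J\tau$. Then it returns an integer $K<N$ with $\theta_1-\theta_K\le5J\tau$, and an ordering with displacement at most $60K/J$.*

The second subroutine is $\mathrm{Compare}(Y,p,w,g)$. It takes an ordering $p$ with displacement at most $w$, where $w\ge1$ is an integer, and weights $g_\ell\ge0$ that vanish for $\ell\le5w$.

- If $|p(u)-p(v)|>2w$, it orders $u$ and $v$ as $p$ does.
- Otherwise it sets $a=\min\{p(u),p(v)\}$ and declares $u$ to precede $v$ when
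$$T_{uv}=\sum_j \operatorname{sgn}(p(j)-a)\,g_{|p(j)-a|}\,(Y_{vj}-Y_{uj})>0.$$

It then sorts the items by their numbers of declared predecessors.

Let $\mathbf d_i\in\mathbb R^n$ have the entry $\delta_k$ at coordinates $i-k$ and $i+1+k$ for $k\ge1$, and zeros at $i$ and $i+1$. Thus $\|\mathbf d_i\|^2=D_i/2$.

**Lemma 2 (Comparisons).** *Let $u<v$ be compared through $T_{uv}$, and put $\mathbf g=(g_{|p(j)-a|})_{j\le n}$. Then $\mathbf g$ vanishes on $[u,v]$, and the noiseless part of $T_{uv}$ is*
$$S_{uv}=\sum_{i=u}^{v-1}\langle\mathbf g,\mathbf d_i\rangle.$$
*In each inner product, an entry $\delta_k$ is multiplied by a weight $g_\ell$ with $|\ell-k|\le4w$. In particular,*
$$S_{uv}\ge(v-u)\sum_{k<N}\delta_k\min_{|\ell-k|\le4w}g_\ell.\tag{3}$$
*If all pairs with $v-u>w'$ are decided correctly, the output has displacement at most $2w'$.*

### B. A Rate-Optimal Algorithm

**Algorithm 1 (Two-step sorting).**

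1. Set $J=\lceil\sqrt n\rceil$ and $\tau=(\hat\theta_1-\hat\theta_N)/(20J)$. Compute $(K,p)=\mathrm{Coarse}(Y,\tau,J)$ and $w=\lfloor60K/J\rfloor$.
2. If $w=0$, output $p$. Otherwise output $\mathrm{Compare}(Y,p,w,g)$ with $g_\ell=\mathbf 1\{\ell>5w\}$.

**Theorem 1 (Guarantee for two-step sorting).** *Let $\Theta\in\mathcal M_n$ satisfy $\theta_1-\theta_N\ge C\sigma\sqrt{n\log n}$. For every $\pi$, Algorithm 1 succeeds with probability at least $1-n^{-4}$. In particular, this holds throughout any $\mathcal T'\times\mathcal S'\subseteq\mathcal T_n\times\mathcal S_n$ with*
$$\rho^*(\mathcal T',\mathcal S')\ge2C\sigma n^{3/2}\sqrt{\log n}.$$

### C. Guarantees for Individual Signals

For the rest of this section the noise is Gaussian and $\sigma$ is known. The signal remains unknown.

If $\sum_is_i^{-2}\le\sigma^{-2}$, one can turn $Y$ into independent *copies* with the same mean and noise variances $s_i^2$. Indeed, in the case of equality the precision-weighted mean of such copies is sufficient and has the law of $Y$, so they can be sampled conditionally on it. Otherwise we add an unused copy. This device is standard; see, for example, [14].

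For a copy $Y'$ and an ordering $p$, let $\bar Y'_\ell$ be the average of $Y'_{uv}$ over the $n-\ell$ pairs with $p(v)-p(u)=\ell$. If $p$ is fixed and has displacement at most $w$, then
$$\theta_{\ell+2w}\le\mathbb E\bar Y'_\ell\le\theta_{\ell-2w}\qquad(2w<\ell<n-2w).\tag{4}$$
Differences of these averages show where the signal decays, and we use them as weights.

**Lemma 3 (Halving the displacement).** *There is an absolute constant $c_0>0$ with the following property. Fix $K<N$ and an ordering $p$ with displacement at most $w$, where $1\le w\le K/100$. Let $Y',Y''$ be independent copies with variance $s^2$. Suppose that for some $\gamma>0$,*
$$\sum_{k=K}^{N-1}\delta_k\min(\delta_k,M)\ge\gamma M^2,\qquad s^2\le c_0\min(\gamma,\gamma^2)\,w\sigma^2.$$
*Define*
$$g_\ell=\min\{M,(\bar Y'_{\ell-8w}-\bar Y'_{\ell+8w})_+\}\quad\text{for }K-4w\le\ell\le N+4w,\tag{5}$$
*and $g_\ell=0$ otherwise. With probability at least $1-n^{-7}$, the output of $\mathrm{Compare}(Y'',p,w,g)$ has displacement at most $2\lfloor w/4\rfloor$.*

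The permitted variance grows with $w$. All the rounds together therefore need only a small share of the data.

**Algorithm 2 (Multiscale sorting).** The parameters are $\eta\in(0,1/10]$ and an integer $w_0\ge0$. Each use of the data takes a fresh copy.

1. Run Coarse on a copy with variance $\sigma^2/\eta$, using $\tau=4M/\sqrt\eta$ and $J=12000$, to get $(K,p)$. If $60K/J<1$, output $p$. Otherwise let $w$ be the least power of two that is at least $60K/J$.
2. While $w>w_0$, update $p$ as in Lemma 3 with $s^2=\sigma^2\sqrt w/\eta$, and replace $w$ by $2\lfloor w/4\rfloor$.
3. If $w_0=0$, output $p$. Otherwise put $h=\lceil2w_0/\eta\rceil$. From a copy $Y'$ with variance $\sigma^2/\eta$, compute
$$g_\ell=(\bar Y'_{\ell-h}-\bar Y'_{\ell+h})_+/(2h)\quad\text{for }2h<\ell\le n-n/L,$$
and set $g_\ell=0$ otherwise. Output $\mathrm{Compare}(Y'',p,w_0,g)$ for a copy $Y''$ with variance $\sigma^2/(1-9\eta)$.

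The copies exist because $2\eta+2\eta\sum_{r\ge0}2^{-r/2}<9\eta$. The algorithm uses $O(n^3)$ operations.

Call a sequence of signals *smooth* if $\Gamma>0$ and
$$\sum_{k\in\mathbb Z}(\delta_k-\delta_{k+1})^2+\sum_{k>n-2n/L}\delta_k^2=o(\Gamma^2).\tag{6}$$
For example, (6) holds for $\theta_k=\lambda F(k/b)$ with $b\to\infty$ and $b\le n$, provided that $F$ is nonincreasing, $F$ is not constant on $[0,1/2]$, and $F',F''\in L^2(0,\infty)$.

**Theorem 2 (Guarantee for multiscale sorting).** *Let $\Theta\in\mathcal M_n$ and $\pi\in\mathcal S_n$, and let the noise be Gaussian.*

*(a) If $\Gamma\ge C\sigma\sqrt{\log n}$, then Algorithm 2 with $\eta=1/10$ and $w_0=0$ succeeds with probability at least $1-n^{-4}$.*

*(b) Fix $\epsilon\in(0,1]$. If the signals are smooth and $W\le n^{-\epsilon}$, then Algorithm 2 with $\eta=\epsilon/50$ and $w_0=\lceil(c_0\eta\epsilon^2)^{-2}\rceil$ succeeds with probability $1-o(1)$.*

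A nonconstant ridged signal has $\Gamma>0$, so (2) gives $\rho^*(\{\Theta\},\mathcal S_n)\le\sqrt8\,\Gamma$. By part (a), the condition $\rho^*(\mathcal T',\mathcal S_n)\gtrsim\sigma\sqrt{\log n}$ therefore suffices in polynomial time. This order is necessary for any estimator, by Theorem 3(a) below applied to the tridiagonal signal with $\theta_1=M$.

## III. Fundamental Computational Limit for Matrix Reordering

### A. The Computational Model

In the lower bounds the noise is Gaussian. The algorithm receives $Y$, $\Theta$, $\sigma$ and a description of $\mathcal S'$. In computational statements, parameters are rationals of polynomial length and $Y$ is read to polynomially many bits. The data can then be simulated efficiently up to a negligible total variation error, which we ignore. An *efficient* algorithm is a family of randomized circuits of polynomial size.

We call $\mathcal S'$ *explicit* if it comes with a polynomial-time bijection $\{0,1\}^m\to\mathcal S'$ and a polynomial-time inverse that rejects nonmembers. Such a set is easy to count, sample from and recognize.

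**LWE assumption.** *Let the prime $q\ge d$ and the integer $t$ be polynomially bounded in $d$. Let $B\in\mathbb Z_q^{t\times d}$, $z\in\mathbb Z_q^d$ and $y\in\mathbb Z_q^t$ be uniform, and let $e$ have independent rounded $N(0,d)$ entries. Then every efficient algorithm distinguishes $(B,Bz+e)$ from $(B,y)$ with advantage $d^{-\omega(1)}$.*

By Regev's theorem [15], this holds unless polynomial-size quantum circuits can approximate the length of the shortest vector in every lattice to within some polynomial factor. The only property of the errors that we use is $\mathbb P(|e_i|>d)\le2e^{-d/2}$.

### B. The Lower Bound

Define
$$R(\Theta)^2=n\sum_{k<N}(\theta_k-\theta_N)^2.$$
If $\theta$ is convex, or constant from lag $N$ on, then $\sum_{k>N}(\theta_k-\theta_N)^2\le R(\Theta)^2/n$. For such signals no two permuted versions of $\Theta$ are more than $4R(\Theta)$ apart. The separation in the next theorem is then the largest possible, up to a factor of $8$.

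**Theorem 3 (Fundamental computational threshold).** *Fix $\epsilon>0$. Let $\Theta\in\mathcal M_n$ satisfy $\Gamma>0$ and $W\ge n^{\epsilon}$.*

*(a) If $\pi$ is uniform on $\mathcal S_n$, every estimator succeeds with probability $o(1)$.*

*(b) There are explicit sets $\mathcal S_A$ of size $2^{\lfloor n/20000\rfloor}$, indexed by a uniformly random matrix $A$, such that $\rho^*(\{\Theta\},\mathcal S_A)\ge R(\Theta)/2$ with probability $1-o(1)$. Under LWE, if $\pi$ is uniform on $\mathcal S_A$, every efficient algorithm succeeds with probability $o(1)$.*

The linear signal $\theta_k=\beta(n-k)$ is ridged, and it has
$$W=(n-1)e^{-(n-2)\beta^2/(4\sigma^2)},\qquad R(\Theta)^2=(1+o(1))\beta^2n^4/24.$$
Take $\beta=(1+o(1))\sigma\sqrt{L/n}$ and apply Markov's inequality over $A$. This gives the following.

**Corollary 1 (The polynomial-time rate).** *Assume LWE. For every efficient algorithm there are $\Theta\in\mathcal T_n$ and an explicit set $\mathcal S'$ with*
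$$\rho^*(\{\Theta\},\mathcal S')\ge0.1\,\sigma n^{3/2}\sqrt{\log n}$$
*on which its average success probability is $o(1)$. Hence Theorem 1 is optimal up to a constant factor.*

For algorithms that do not look at $\mathcal S'$, such as spectral seriation and adaptive sorting, the same rate is necessary without any assumption. Take a permutation on which the algorithm fails, by Theorem 3(a), and pair it with a distant one.

**Corollary 2 (Sharp threshold).** *Assume LWE, fix $\epsilon>0$, and let the signals be smooth. If $W\le n^{-\epsilon}$, one efficient algorithm succeeds with probability $1-o(1)$ on every set $\mathcal S'$. If $W\ge n^\epsilon$, every efficient algorithm fails with probability $1-o(1)$ on some explicit set with separation at least $R(\Theta)/2$.*

For the linear signal, the transition is at $\beta=2\sigma\sqrt{\log n/n}$.

The hard sets are built as follows. A bit string $x$ is written into the orientations of some adjacent pairs, and a linear hash of $x$ determines the overall arrangement. The hash keeps different strings far apart. Under LWE, however, it cannot be told from a hash that reveals very few bits of $x$, too few to repair the pairs that the noise has obscured. Two lemmas make this precise.

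Let $I\subseteq[n-1]$ be such that the pairs $\{i,i+1\}$, $i\in I$, are disjoint. For $x\in\{0,1\}^I$, let $\chi_x$ exchange $i$ and $i+1$ whenever $x_i=1$.

**Lemma 4 (Guessing the transpositions).** *Suppose $\Gamma>0$ and fix $\pi_0$. Let $f_x$ be the density of $Y$ when $\pi=\chi_x\circ\pi_0$. Then*
$$2^{-|I|}\int\max_xf_x\le\exp\Big\{-\frac12\sum_{i\in I}\Phi\Big(-\frac{\sqrt{D_i}}{2\sigma}\Big)\Big\}.$$

**Lemma 5 (Random orderings are distant).** *For fixed $\pi_0$ and uniform $\pi$,*
$$\mathbb P\big(\|\Theta^\pi-\Theta^{\pi_0}\|_F<R(\Theta)/2\big)\le e^{-n/8192}.$$

## IV. Interplay Between the Permutation Set and Computational Efficiency

Some complexity assumption is needed for the conjecture of [1]. If the sets are only required to be recognizable, the weakest possible assumption already gives the exponent $3/2$.

**Theorem 4 (Sets described by circuits).** *Fix $a\in(1/2,3/2)$. Let the noise be Gaussian, let $\Theta\in\mathcal T_n$ be known, and let $\mathcal S'$ be given by a membership circuit. The following are equivalent.*

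*(i) Some randomized polynomial-time algorithm succeeds with probability at least $2/3$ for every $\pi\in\mathcal S'$, whenever $n$ is large and $\rho^*(\{\Theta\},\mathcal S')\ge\sigma n^a$.*

*(ii) $\mathrm{NP}\subseteq\mathrm{BPP}$.*

A polynomial gap remains even when $\mathcal S'$ is a commutative group. Linear algebra then lowers the exponent.

**Theorem 5 (Elementary abelian groups).** *Let $\Theta$ be known. Let $\mathcal S'$ be a subgroup of $\mathcal S_n$ that is given by generators and is isomorphic to $\mathbb Z_q^d$ for a prime $q$.*

*(a) If $\rho^*(\{\Theta\},\mathcal S')\ge30\sigma n\sqrt{\log n}$, a polynomial-time algorithm succeeds with probability at least $1-n^{-4}$.*

*(b) Assume LWE and fix $\epsilon\in(0,1)$. For every efficient algorithm there are a linear signal and such a group, with $\rho^*\ge\sigma n^{1-\epsilon}$, on which its average success probability is $o(1)$.*

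## V. Discussion

Least squares reaches the rate $\sigma\sqrt{n\log n}$ by exploiting the constraint $\pi\in\mathcal S'$. Our results show that, in the worst case over $\mathcal S'$, an efficient algorithm cannot exploit that constraint. It must be able to order each adjacent pair from the data alone.

The hard sets are constructed for this purpose. They settle the problem as posed in [1], but they do not show that the constraints arising in a particular application are hard.

Theorem 2 uses Gaussian noise of known variance, whereas Theorem 1 needs only sub-Gaussian noise. Also, the sharp constant is proved only for smooth signals. For a general signal with $\Gamma>0$, Theorem 2(a) applies when $\sum_{k<N}\delta_k^2\ge CM^2$. Theorem 3 applies when $\sum_{k\le N+\sqrt n}\delta_k^2\le M^2/2$, since then $W\ge n^{1/4}$. One should not expect $W$ to give the sharp constant for every signal, because in the cyclic tridiagonal model the threshold is set by reversals of long segments [6].

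## VI. Proof of Main Results

The proof of Lemma 1 also establishes the following fact, which we use freely. If $\Gamma>0$, then $\Theta^{\hat\pi}=\Theta^\pi$ if and only if $\hat\pi$ is $\pi$ or its reversal.

### A. Proof of Theorem 1

By a union bound, with probability at least $1-n^{-4}$,
$$|Z_{uv}|\le4M\quad\text{and}\quad\Big|\sum_{j\in I}Z_{uj}\Big|\le4M\sqrt n$$
for all $u,v$ and all intervals $I$. We work on this event.

Put $\Delta=\theta_1-\theta_N\ge CM\sqrt n$. Then $\Delta/2\le\hat\theta_1-\hat\theta_N\le2\Delta$. For large $C$ this gives $\tau\ge4M$ and $5J\tau\le\Delta/2$. By Lemma 1, $p$ has displacement at most $w\le30\sqrt n$, and $\theta_K-\theta_N\ge\Delta/2$. If $w=0$ we are done.

Otherwise, since $K>9w$, inequality (3) gives $S_{uv}\ge\Delta/2$ for every compared pair $u<v$. The set $\{j:p(j)>a+5w\}$ differs from the interval $\{j>a+5w\}$ in at most $2w$ items, and the same holds on the left. Hence
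$$|T_{uv}-S_{uv}|\le4\cdot4M\sqrt n+8w\cdot4M<1000M\sqrt n<\Delta/2.$$
All comparisons are therefore correct, and the output is exact.

For the last claim, as observed in [1], the ridge condition gives $\rho^*\le n(\theta_1-\theta_{n-1})\le2n\Delta$ for every $\Theta\in\mathcal T'$. ∎

### B. Proof of Theorem 2

The noise in the first copy is bounded by $\tau$ with probability at least $1-n^{-6}$. Step 2 starts with $w\le120K/J=K/100$. Each later step is analyzed conditionally on the earlier copies.

Write $\Gamma_K^2=\sum_{k=K}^{N-1}\delta_k^2$. Since $\delta_k\le\Gamma_K$ in this range,
$$\sum_{k=K}^{N-1}\delta_k\min(\delta_k,M)\ge\min(\Gamma_K^2,M\Gamma_K).\tag{7}$$

**Part (a).** For large $C$ we have $\theta_1-\theta_N\ge\Gamma>10J\tau$, so Lemma 1 applies. It gives
$$\Gamma_K\ge\Gamma-(\theta_1-\theta_K)\ge CM/2.$$
By (7) we may take $\gamma=C/2$ in Lemma 3. For large $C$, the condition $10\sqrt w\le c_0\gamma w$ holds for all $w\ge1$. Thus each of the $O(\log n)$ rounds succeeds with probability at least $1-n^{-7}$, and the final displacement is zero.

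**Part (b), Step I: bounded displacement.** The assumption $W\le n^{-\epsilon}$ and (2) give $\Gamma^2\ge2\epsilon M^2$. For $k<N$, Cauchy–Schwarz and (6) give
$$\delta_k^2=\sum_{l\le k}(\delta_l-\delta_{l-1})(\delta_l+\delta_{l-1})=o(\Gamma^2),$$
uniformly in $k$. Hence $\theta_1-\theta_N\ge\Gamma^2/\max_{k<N}\delta_k\gg M$, and Lemma 1 applies. Moreover,
$$\sum_{k<K}\delta_k^2\le5J\tau\max_{k<N}\delta_k=o(\Gamma^2).$$
So $\Gamma_K^2\ge\epsilon M^2$, and (7) allows $\gamma=\epsilon$. By the choice of $w_0$, Lemma 3 applies in every round. With probability $1-o(1)$, Step 3 of the algorithm therefore starts from displacement at most $w_0$.

**Step II: the weights approximate $\delta$.** Note that $w_0$ and $h$ do not depend on $n$. For $2h<\ell\le n-n/L$, let $\xi_\ell$ be the noise in $(\bar Y'_{\ell-h}-\bar Y'_{\ell+h})/(2h)$, and set $\xi_\ell=0$ otherwise. Its variance is $O(\sigma^2/(n-\ell-h))$, so $\mathbb E\sum_\ell\xi_\ell^2=O(\sigma^2\log L)$. By Markov's inequality, $\sum_\ell\xi_\ell^2=o(\Gamma^2)$ with probability $1-o(1)$.

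By (4), the mean of $\bar Y'_{\ell-h}-\bar Y'_{\ell+h}$ lies between the sum of the $2h-4w_0$ increments around $\ell$ and the sum of the $2h+4w_0$ increments around $\ell$. Since $2w_0/h\le\eta$, whenever $|\ell-k|\le4w_0$ we have
$$|g_\ell-\delta_k|\le\eta\delta_k+r_k,$$
where
$$r_k=2\sum_{|l-k|\le2h}|\delta_l-\delta_{l+1}|+\max_{|l-k|\le4w_0}|\xi_l|+\delta_k\mathbf 1\{k\le3h\text{ or }k>n-2n/L\}.$$
The last term covers the lags at which $g_\ell$ was set to zero. By (6) and the bounds above, $\sum_kr_k^2=o(\Gamma^2)$.

**Step III: the final comparisons.** Consider a compared pair $u<v$. Since $\|\mathbf d_u\|\ge\Gamma$, Lemma 2 and Step II give $\|\mathbf g-\mathbf d_u\|\le2\eta\|\mathbf d_u\|$. The cosine of the angle between these vectors is at least $\sqrt{1-4\eta^2}\ge1-\eta$. Therefore
$$S_{uv}\ge\langle\mathbf g,\mathbf d_u\rangle\ge(1-\eta)\|\mathbf g\|\sqrt{D_u/2}.$$
The statistic $T_{uv}$ is Gaussian with variance $2\sigma^2\|\mathbf g\|^2/(1-9\eta)$, so
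$$\mathbb P(T_{uv}\le0)\le\exp\{-(1-11\eta)D_u/(8\sigma^2)\}.$$
Each item is in at most $4w_0$ compared pairs. By Hölder's inequality, the probability of any wrong comparison is at most
$$4w_0\,n^{11\eta}W^{1-11\eta}\le4w_0\,n^{-\epsilon/2}=o(1).\qquad∎$$

### C. Proof of Theorem 3

Since $W<n$, we have $\epsilon<1$.

**Step I: marked pairs.** Put $\alpha_i=\Phi(-\sqrt{D_i}/(2\sigma))$. The indices with $D_i>8M^2$ contribute at most $1$ to $W$. For the other indices, $\alpha_i\ge cL^{-1/2}e^{-D_i/(8\sigma^2)}$. Hence $\sum_i\alpha_i\ge c(n^\epsilon-1)/\sqrt L$.

Take the parity class of indices with the larger sum of $\alpha_i$. Let $I$ consist of its $m=\lfloor n/20000\rfloor$ indices with the largest $\alpha_i$. Then $\sum_{i\in I}\alpha_i\ge2n^{\epsilon/2}$. By Lemma 4, for every $\pi_0$,
$$2^{-m}\int\max_xf_x\le\exp(-n^{\epsilon/2}).\tag{8}$$

Call an ordering *normalized* if, for each $i\in I$, the item in position $i$ has a smaller label than the item in position $i+1$. Every $\pi$ can be written uniquely as $\chi_x\circ\pi_0$ with $\pi_0$ normalized, and $x$ can be read from $\pi$. Reversing an estimator's output with probability $1/2$ thus gives a guess of $x$ whose success probability is at least half that of the estimator.

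If $\pi$ is uniform, then $x$ is uniform given $\pi_0$. So (8) proves part (a).

**Step II: the sets.** Choose a prime $q\in[n^6,2n^6]$. For $y\in\mathbb Z_q^n$, sort the items by the representatives of $y_u$ in $\{0,\dots,q-1\}$, breaking ties by label. Then normalize the marked pairs, and call the result $\operatorname{ord}(y)$. Write $\bar x=(1,x)$. For $A\in\mathbb Z_q^{n\times(m+1)}$, define
$$\pi_{A,x}=\chi_x\circ\operatorname{ord}(A\bar x),\qquad\mathcal S_A=\{\pi_{A,x}:x\in\{0,1\}^I\}.$$
This set is explicit: given $\pi$, read off $x$ and check whether $\pi=\pi_{A,x}$.

**Step III: separation.** Let $A$ be uniform. For $x\ne x'$, the vectors $\bar x$ and $\bar x'$ are linearly independent, so $A\bar x$ and $A\bar x'$ are independent and uniform.

A uniform vector is sorted by a given permutation with probability at most $\binom{q+n-1}{n}q^{-n}\le2/n!$. So, given $\pi_{A,x'}$, the ordering $\pi_{A,x}$ takes each value with probability at most $2^{m+1}/n!$. By Lemma 5 and a union bound, the probability that some pair is closer than $R(\Theta)/2$ is at most
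$$4^m\cdot2^{m+1}e^{-n/8192}=o(1).$$

**Step IV: passing to a lossy matrix.** Put $d=\lceil n^{\epsilon/4}\rceil$ and $A'=BS+E$. Here $B\in\mathbb Z_q^{n\times d}$ and $S\in\mathbb Z_q^{d\times(m+1)}$ are uniform, and $E$ has independent LWE errors. Both $n$ and $q$ are polynomial in $d$. Replacing the columns one at a time shows that, under LWE, efficient algorithms distinguish $A'$ from $A$ with advantage $o(1)$.

Given a matrix, one can efficiently draw $x$, generate $Y$, run the reordering algorithm and check whether it succeeded. Its success probabilities under $A$ and $A'$ therefore differ by $o(1)$. It remains to show that no estimator at all succeeds under $A'$.

**Step V: the lossy problem is impossible.** Let $z=S\bar x$, so that $A'\bar x=Bz+E\bar x$. With probability $1-o(1)$, we have $\|E\bar x\|_\infty\le(m+1)d\le n^2$ and $z\ne0$.

Given $z\ne0$, the vector $Bz$ is uniform. With probability $1-O(n^4/q)$, its coordinates are more than $2n^2$ apart from each other and from $0$ and $q$. On these events $\operatorname{ord}(A'\bar x)=\operatorname{ord}(Bz)$. At a cost of $o(1)$, we may thus assume that the true ordering is $\chi_x\circ\operatorname{ord}(BS\bar x)$.

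Now fix $B,S,E$, and let $f_{z,x}$ be the density of $Y$ under $\chi_x\circ\operatorname{ord}(Bz)$. By (8), any guess of $x$ is correct with probability at most
$$2^{-m}\int\max_xf_{S\bar x,x}\le\sum_{z\in\mathbb Z_q^d}2^{-m}\int\max_xf_{z,x}\le q^d\exp(-n^{\epsilon/2})=o(1).$$
By Step I, every estimator succeeds with probability $o(1)$. ∎

### D. Proof of Theorem 4

A candidate at Frobenius distance $t$ from the truth fits $Y$ at least as well as the truth with probability at most
$$\exp\{-t^2/(16\sigma^2)\}.\tag{9}$$
So least squares over $\mathcal S'$ fails with probability at most $n!\exp(-n^{2a}/16)=o(1)$. Computing it is an NP optimization problem. Hence (ii) implies (i).

For the converse we use the theorem of Valiant and Vazirani [16]: if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable formula with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$.

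Let $\varphi$ be such a formula, with large length $\lambda$, with $k\le\lambda$ variables, and with solution $x$. Take
$$n=\lceil\lambda^{2/(3/2-a)}\rceil,\qquad\theta_j=n-j,\qquad\sigma=\lceil10\lambda\sqrt n\rceil,\qquad I=\{1,3,\dots,2k-1\}.$$
Let $\mathcal S'$ consist of $\chi_x$ and the cyclic shift by $\lfloor n/2\rfloor$. A membership circuit can be written down from $\varphi$ without knowing $x$.

Each adjacent transposition moves $\Theta$ by at most $2\sqrt n$, so $\|\Theta^{\chi_x}-\Theta\|_F\le\sigma/5$. The shift changes every entry with $u\le n/10$ and $v>9n/10$ by at least $0.6n$. Hence $\rho^*\ge cn^2\ge\sigma n^a$.

The matrix $\Theta+Z$ can be generated without $x$, and its law is within total variation $1/10$ of that of $\Theta^{\chi_x}+Z$. On this input, the algorithm in (i) returns $\chi_x$ or its reversal with probability above $1/2$. This reveals $x$. ∎

### E. Proof of Theorem 5

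**Part (a).** We write the group additively. A transitive abelian group acts regularly. So each nontrivial orbit $O$ has size $q^{r_O}$, and the restriction of $\mathcal S'$ to it has dimension $r_O$ over $\mathbb Z_q$. Merge the fixed points into one further class, with $r_O=0$. There are at most $2n/q$ classes. Also $\sum_Oqr_O^2\le3n$, because $r^2\le3\cdot2^{r-1}$.

For classes $O,O'$, let $V_{OO'}$ be the restriction of the group to $O\cup O'$. It is a vector space of dimension at most $r_O+r_{O'}$. It has at most $|O||O'|$ elements, so it can be listed. For $\alpha\in V_{OO'}$, let $|\alpha|$ be the Frobenius norm of the $O\times O'$ block of $\Theta^\alpha-\Theta$. The group permutes the entries of this block. Hence the block distance between $\alpha$ and $\alpha'$ is $|\alpha-\alpha'|$, and $|\cdot|$ is symmetric and subadditive.

Compute the least squares estimate $\hat\alpha_{OO'}$ from each block. The bound (9) also holds for blocks. So with probability at least $1-n^2\cdot n^{-9}$, every estimate is within $12M$ of the restriction of $\pi$.

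Let $H_{OO'}$ be the span of $\{\alpha:|\alpha|\le12M\}$. Choose a basis from this set and use coefficients in $[-q/2,q/2]$. This shows that every $\alpha\in H_{OO'}$ satisfies $|\alpha|\le6Mq(r_O+r_{O'})$.

Now find $\hat\pi\in\mathcal S'$ whose restriction lies in $\hat\alpha_{OO'}+H_{OO'}$ for all $O,O'$. This is a linear system over $\mathbb Z_q$ in the coefficients of the generators, and $\pi$ solves it. Every solution satisfies
$$\|\Theta^{\hat\pi}-\Theta^\pi\|_F^2\le36M^2q^2\sum_{O,O'}(r_O+r_{O'})^2\le144M^2\cdot2n\cdot3n<(30nM)^2.$$
The separation condition forces $\Theta^{\hat\pi}=\Theta^\pi$.

**Part (b).** Put $d=\lceil n^{\epsilon/5}\rceil$ and $m=\lceil200dL\rceil$, and choose a prime $q\in[n/(2m),n/m]$. Take $\theta_k=n-k$ and $\sigma=mnd^2$.

Represent $\mathbb Z_q$ by the integers in $(-q/2,q/2)$. Fold it onto $\{0,\dots,q-1\}$ by setting $\phi(t)=2t-1$ for $t>0$ and $\phi(t)=-2t$ for $t\le0$. Then $|\phi(t+1)-\phi(t)|\le2$ for every $t\in\mathbb Z_q$. Identify $(i,t)\in[m]\times\mathbb Z_q$ with the index $m\phi(t)+i$.

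For $y\in\mathbb Z_q^m$, let $\pi_y$ send $(i,t)$ to $(i,t+y_i)$ and fix all other indices. The map $y\mapsto\pi_y$ is an injective homomorphism, and
$$\|\Theta^{\pi_y}-\Theta^{\pi_{y'}}\|_F\le4mn\|y-y'\|_\infty.\tag{10}$$
For uniform $B\in\mathbb Z_q^{m\times d}$, let $\mathcal S'=\{\pi_{Bz}:z\in\mathbb Z_q^d\}$.

We first check the separation. With probability at least $1-q^d(0.99)^m=1-o(1)$, for every $z\ne0$ the vector $y=Bz$ has a coordinate $y_i\in[0.24q,0.26q]$. For $t\in[0.1q,0.15q]$ and $t'\in[-0.15q,-0.1q]$,
$$|\phi(t)-\phi(t')|\le0.1q+1,\qquad|\phi(t+y_i)-\phi(t'+y_i)|\ge0.4q.$$
So $\pi_y$ changes at least $(q/25)^2$ entries, each by at least $mq/4$. Since $\mathcal S'$ is a group,
$$\rho^*\ge mq^2/100\ge c\sigma n/(m^2d^2)\ge\sigma n^{1-\epsilon}.$$

Given an LWE challenge $(B,b)$, run the algorithm on $\Theta^{\pi_b}+Z$. Accept if its output, or the reversal of its output, is $\pi_y$ for some $y$ in the column space of $B$ with $\|b-y\|_\infty\le d$.

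If $b=Bz+e$, then $\|e\|_\infty\le d$ with probability $1-o(1)$. By (10), the input is then within total variation $O(1/d)$ of $\Theta^{\pi_{Bz}}+Z$. So we accept with probability at least the algorithm's average success probability minus $o(1)$.

If $b$ is uniform, a suitable $y$ exists with probability at most $q^d((2d+1)/q)^m=o(1)$. Under LWE the average success probability is therefore $o(1)$. Markov's inequality over $B$ completes the proof. ∎

## VII. Proof of Technical Results

### A. Coarse Sorting: Proof of Lemma 1

Let $\mathcal B_k$ be the graph joining items at distance at most $k$. Define the observable quantities
$$\mathcal G_k=\{uv:Y_{uv}\ge\hat\theta_k-2\tau\},\qquad k^+=\max\{l\le n-1:\hat\theta_l\ge\hat\theta_k-4\tau\}.$$
An entry at lag $l$ is within $2\tau$ of $\hat\theta_l$, so $\mathcal B_k\subseteq\mathcal G_k\subseteq\mathcal B_{k^+}$.

Set $k_0=1$, $k_{j+1}=k_j^+$ and $K=k_{J+1}$. Then $\theta_1-\theta_K\le(4J+6)\tau\le5J\tau$, and hence $K<N$. Choose $j\in[J]$ to minimize $b=k_{j+1}-k_j$, and put $k=k_j$. Then $b\le K/J$ and $n\ge2k+1$.

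**Case 1: $b=0$.** Here $\mathcal G_k=\mathcal B_k$, and we recover the order exactly. The two end items have degree $k$ and all others have larger degree, so we can start from an end. Repeatedly append the unplaced item with the most placed neighbors, breaking ties by least degree.

Suppose $1,\dots,i-1$ have been placed. The placed neighbors of $v\ge i$ form the interval $[\max(1,v-k),i-1]$. An item $v>i$ ties with $i$ only if $v\le k+1$. In that case its degree $v-1+k$ exceeds the degree $i-1+k$ of $i$. So $i$ is placed next.

This also shows that $\mathcal B_k$ determines the order up to reversal for every $k<N$. When $\Gamma>0$, some such $\mathcal B_k$ is a superlevel set of $\Theta$. This proves the fact stated at the start of Section VI.

In the other two cases we construct graphs $\mathcal G,\mathcal H$ such that, for some $r$ and for $t=28b$,
$$\mathcal B_1\subseteq\mathcal G\subseteq\mathcal B_r\subseteq\mathcal H\subseteq\mathcal B_t.\tag{11}$$

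**Case 2: $b>k/14$.** Take $\mathcal G=\mathcal G_{k_0}$, $\mathcal H=\mathcal G_{k_1}$ and $r=k_1$. Since $k_2\le k+b<15b$, (11) holds.

**Case 3: $1\le b\le k/14$.** Let $\kappa(u,v)$ be the size of the symmetric difference of the closed neighborhoods of $u$ and $v$ in $\mathcal G_k$. Let $\kappa_0$ be the same quantity for $\mathcal B_k$. Then $|\kappa-\kappa_0|\le4b$, and for $u<v$,
$$\min(v-u,2k+1)\le\kappa_0(u,v)\le2(v-u).$$
To see the lower bound, suppose first that $v-u\le2k+1$. For each $i\in[u,v-1]$, at least one of $i-k$ and $i+k+1$ lies in $[n]$, and these give distinct elements of the symmetric difference. If $v-u>2k+1$, the two neighborhoods are disjoint and each has at least $k+1$ elements.

It follows that $\mathcal G=\{\kappa\le6b\}$ and $\mathcal H=\{\kappa\le24b\}$ satisfy (11) with $r=10b$.

**Sorting from (11).** Note that $t<n/7$. Let $\mathcal G^u$ be $\mathcal G$ with the closed $\mathcal H$-neighborhood of $u$ deleted. By (11), each component of $\mathcal G^u$ lies on one side of $u$. Moreover, the intervals $[1,u-t-1]$ and $[u+t+1,n]$ survive, and each is connected.

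Choose an item $o$ for which the largest component $Q$ of $\mathcal G^o$ is as large as possible. Comparison with an end item gives $|Q|\ge n-t-1$. Orient the line so that $Q$ lies to the right of $o$. Then $o\le t+1$. Since $|Q|>t$, we also have $Q\supseteq[o+t+1,n]$.

For $u\in Q$, let $F(u)$ be the size of the component of $o$ in $\mathcal G^u$, or zero if $o$ was deleted. For $u\notin Q$, put $F(u)=0$. In all cases $F(u)<u$. If $u>2t+1$, then $u\in Q$ and $o\le u-t-1$, so $F(u)\ge u-t-1$. Thus
$$0\le u-F(u)\le2t+1\quad\text{for all }u.$$
Sorting by $F$ correctly orders every pair at distance greater than $2t+1$. The displacement is therefore at most $2t+1\le60K/J$. Each step takes $O(n^3)$ operations. ∎

### B. Comparisons: Proof of Lemma 2

Pairs with $|p(u)-p(v)|>2w$ are decided correctly, because $p$ has displacement at most $w$. For any other pair, $u,v\in[a-w,a+3w]$.

If $p(j)>a+5w$, then $j>v$ and $\Theta_{vj}-\Theta_{uj}=\sum_{i=u}^{v-1}\delta_{j-i-1}$. If $p(j)<a-5w$, then $j<u$ and $\Theta_{uj}-\Theta_{vj}=\sum_{i=u}^{v-1}\delta_{i-j}$. All other columns have weight zero. This gives the formula for $S_{uv}$.

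For $j=i-k$ or $j=i+1+k$, the number $|p(j)-a|$ differs from $k$ by at most $w+3w$. Each $\mathbf d_i$ contains all of $\delta_1,\dots,\delta_{N-1}$, so (3) follows.

Finally, suppose that all pairs at distance greater than $w'$ are decided correctly. The number of declared predecessors of $u$ is then within $w'$ of $u-1$. Sorting therefore orders correctly all pairs at distance greater than $2w'$. ∎

### C. Halving the Displacement: Proof of Lemma 3

Partition $[K,N-1]$ into consecutive blocks of length $w$, the last possibly shorter. There are at most $n/w$ blocks. Let $\Delta_\nu$ be the sum of the $\delta_k$ in block $\nu$, and put
$$V=\sum_\nu\Delta_\nu\min(\Delta_\nu,M)\ge\gamma M^2.$$

Each average in (5) has at least $0.4n$ terms. Put $\zeta=10s\sqrt{L/n}$. By (4), with probability at least $1-2n^{-9}$, every $\ell$ in (5) satisfies
$$\theta_{\ell-6w}-\theta_{\ell+6w}-\zeta\ \le\ \bar Y'_{\ell-8w}-\bar Y'_{\ell+8w}\ \le\ \theta_{\ell-10w}-\theta_{\ell+10w}+\zeta.$$
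We condition on such a $Y'$. For small $c_0$, the bound on $s^2$ gives $n\zeta^2\le100c_0wV\le wV/8$.

**The signal.** If $k$ is in block $\nu$ and $|\ell-k|\le4w$, then that block lies in $[\ell-6w,\ell+6w)$. So $g_\ell\ge\min\{M,(\Delta_\nu-\zeta)_+\}$. Blocks with $\Delta_\nu<2\zeta$ contribute at most $4\zeta^2n/w\le V/2$ to $V$. For the other blocks, $g_\ell\ge\frac12\min(\Delta_\nu,M)$. By (3),
$$S_{uv}\ge(v-u)V/4.$$

**The variance.** We have $g_\ell\le\zeta+\min(M,\theta_{\ell-10w}-\theta_{\ell+10w})$. All but at most $28w$ of the windows $[\ell-10w,\ell+10w)$ lie in $[K,N-1]$. Each such window meets at most $21$ blocks, and each block meets at most $21w$ windows. By Cauchy–Schwarz,
$$\sum_\ell g_\ell^2\le2n\zeta^2+2\cdot21^2wV+56wM^2\le CwV(1+1/\gamma).$$
The statistic $T_{uv}$ is Gaussian with variance at most $4s^2\sum_\ell g_\ell^2$.

For $v-u>w/4$ and small $c_0$, these bounds give
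$$\frac{S_{uv}^2}{\operatorname{Var}T_{uv}}\ge\frac{c\,wV}{s^2(1+1/\gamma)}\ge\frac{c\,w\sigma^2L}{s^2}\cdot\frac{\gamma^2}{1+\gamma}\ge\frac{cL}{2c_0}\ge20L.$$
Each such comparison fails with probability at most $n^{-10}$. A union bound and Lemma 2, with $w'=\lfloor w/4\rfloor$, complete the proof. ∎

### D. Guessing the Transpositions: Proof of Lemma 4

Let $x^{(i)}$ be $x$ with bit $i$ flipped, and let $\mathcal E_{x,i}=\{f_x\ge f_{x^{(i)}}\}$. Then
$$\int\max_xf_x\le\sum_x\mathbb P_x\Big(\bigcap_{i\in I}\mathcal E_{x,i}\Big).$$
The two Gaussian means are at distance $\sqrt{D_i}>0$, so $\mathbb P_x(\mathcal E_{x,i})=1-\Phi(-\sqrt{D_i}/(2\sigma))$.

The event $\mathcal E_{x,i}$ depends only on the entries that involve the items in positions $i$ and $i+1$. So, for fixed $x$, each independent entry affects at most two of these events. Finner's inequality [17] states that, in this situation,
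$$\mathbb P_x\Big(\bigcap_i\mathcal E_{x,i}\Big)\le\prod_i\mathbb P_x(\mathcal E_{x,i})^{1/2}.$$
The claim follows from $1-t\le e^{-t}$. ∎

### E. Random Orderings Are Distant: Proof of Lemma 5

We may take $\pi_0$ to be the identity and assume $R(\Theta)>0$. Let $\Psi$ have off-diagonal entries $(\Theta_{ij}-\theta_N)_+$. Truncation is 1-Lipschitz, so
$$\|\Theta^\pi-\Theta\|_F^2\ge\|\Psi^\pi-\Psi\|_F^2=2\|\Psi\|_F^2-2\langle\Psi^\pi,\Psi\rangle.$$
We have $\|\Psi\|_F^2\ge R(\Theta)^2$, and each row of $\Psi$ has squared norm at most $2R(\Theta)^2/n$.

At least a quarter of the off-diagonal entries of $\Psi$ vanish. By Cauchy–Schwarz,
$$\mathbb E\langle\Psi^\pi,\Psi\rangle=\frac{(\sum_{i\ne j}\Psi_{ij})^2}{n(n-1)}\le\frac34\|\Psi\|_F^2.$$

Composing $\pi$ with a transposition affects two rows and two columns. Each of these contributes between $0$ and $2\|\Psi\|_F^2/n$ to the inner product, so the inner product changes by at most $8\|\Psi\|_F^2/n$. As in Maurey's argument [18], the same bound holds for the increments of the martingale that reveals $\pi(1),\pi(2),\dots$ in turn. Azuma's inequality gives
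$$\mathbb P\Big(\langle\Psi^\pi,\Psi\rangle>\frac78\|\Psi\|_F^2\Big)\le e^{-n/8192}.$$
Outside this event, $\|\Theta^\pi-\Theta\|_F^2\ge R(\Theta)^2/4$. ∎
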